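# A Simpler Proof of the .878 Guarantee for Maximum Cut Using Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Goemans and Williamson that the maximum cut problem (MAX CUT) with non-negative weights has a randomized $(\alpha-\epsilon)$-approximation algorithm for every $\epsilon>0$, where $\alpha>.87856$. The usual proof quotes the polynomial-time solvability of semidefinite programs. We replace that theorem by a loop that raises or lowers one diagonal entry of a matrix by 1 at a time, and we analyze the loop in two elementary lemmas. The rounding step and its textbook analysis are unchanged. On $n$ vertices the loop makes $O(n/\epsilon^2)$ iterations, whatever the weights. Guessing one edge of an optimal cut then gives the ratio $\alpha$ itself in polynomial time. The same argument applies to maximum 2-satisfiability (MAX 2SAT) with non-negative weights.

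## Introduction

Let $G$ be a graph on the vertices $1,\ldots,n$ with non-negative integer weights $w_{ij}=w_{ji}$, where non-edges have weight 0. MAX CUT asks for a set $S$ of vertices such that the edges with exactly one end in $S$ have the largest possible total weight. We denote this weight by $Z^*_{MC}$. A randomized polynomial-time algorithm is a *$\rho$-approximation algorithm* if on every instance its cut has expected weight at least $\rho Z^*_{MC}$. Goemans and Williamson [11] proved that $\rho=\alpha-\epsilon$ is attainable for every $\epsilon>0$, where

$$\alpha=\min_{0<\theta\le\pi}\frac{2}{\pi}\,\frac{\theta}{1-\cos\theta}>.87856.$$

Attaining any larger constant is NP-hard under the Unique Games Conjecture (Khot et al. [14]), and a recent preprint [19] announces the same conclusion without the conjecture.

The proof in [11] has two parts. The first finds unit vectors that nearly optimize a semidefinite relaxation. The second, Theorem 2.3 of [11], shows that a random hyperplane turns any unit vectors into a cut that keeps, in expectation, a fraction $\alpha$ of their value. The second part takes a few lines. The first is obtained by citing the ellipsoid method (Grötschel, Lovász and Schrijver [12]) or interior-point methods (Alizadeh [1]), and the standard expositions [3, 10, 23] also treat the solver as a separate matter. When the argument is written out in full, nearly all of it concerns the solver. Bounding the size of the numbers in an interior-point method is by itself the subject of a paper of de Klerk and Vallentin [6].

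We present a proof in which the first part is elementary as well. Put a large multiple of the weights in the off-diagonal positions of a matrix $M$. Adjust the diagonal in unit steps until $M^{-1}$ has nearly constant diagonal. Then output the signs of a Gaussian vector with covariance $M^{-1}$. The adjustment stops because a determinant is affine in each diagonal entry and $\ln x\le x-1$. The result is nearly optimal because $M$ is positive definite and $MM^{-1}$ has ones on its diagonal. The simplification lies entirely in this part. We include a full proof of the rounding inequality, but it is the textbook proof, and we have not shortened it.

Several earlier algorithms for the relaxation avoid general-purpose solvers. Klein and Lu [15] and Shinde, Narayanan and Saunderson [21] combine an exponential penalty with approximate eigenvector computations. Arora and Kale [2] and Lee and Padmanabhan [16] use matrix exponentials, which must be approximated, together with a regret or mirror-descent bound. Mei et al. [18] use second-order local search on a product of spheres. The closest analysis to ours is that of Cai and Lindsey [5], who also make a diagonal nearly constant and then repair it. Their proof rests on the strong convexity of the von Neumann entropy and on a convergence theorem for non-Euclidean gradient ascent. Several of these algorithms are much faster than ours. Our proof is simpler in that it needs none of these tools and has no inner approximation whose error must be tracked: the loop runs exactly, on fractions with one fixed denominator.

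The closest algorithms to ours are those of Dong [7] and of Buchheim, Montenegro and Wiegele [4]. They optimize a log-determinant barrier one coordinate at a time, with exact line search and rank-one updates of the inverse. Our loop is such a method, with a fixed barrier parameter and a fixed step. Fitting entries of a covariance matrix by adjusting its inverse is an older idea from statistics; see Speed and Kiiveri [22]. Counting steps by a logarithmic potential is familiar from Khachiyan [13] and from Linial, Samorodnitsky and Wigderson [17]. What we add, and have not found elsewhere, is the unit-step rule with its two-lemma analysis.

Section 1 states the algorithm and Section 2 proves the theorem. Section 3 removes $\epsilon$ and treats MAX 2SAT. Section 4 discusses the limits of the method.

## 1 The Algorithm for MAX CUT

For unit vectors $u_1,\ldots,u_n\in\mathbb R^n$, let

$$Z(u)=\frac12\sum_{i<j}w_{ij}(1-u_i\cdot u_j),$$

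and let $Z_P^*$ be the maximum of $Z$. This is the relaxation of [11]. Write $W_{tot}=\sum_{i<j}|w_{ij}|$, which we assume is positive. (The absolute values are for use in Section 3.) Taking each $u_i$ to be a fixed unit vector or its negative shows that $Z_P^*\ge Z^*_{MC}$. Taking the $u_i$ orthonormal shows that $Z_P^*\ge W_{tot}/2$.

For a symmetric positive definite matrix $M=(m_{ij})$, let $M_i$ be $M$ with row and column $i$ deleted. The *$i$th pivot* of $M$ is

$$p_i=\frac{\det M}{\det M_i}=\frac1{(M^{-1})_{ii}},$$

where the second equality is Cramer's rule. The algorithm has one parameter, an integer $N\ge4$. Let $K=nN^3/(2W_{tot})$.

1. Set $m_{ij}=Kw_{ij}$ for $i\ne j$, and $m_{ii}=N+2+\sum_{j\ne i}|m_{ij}|$.
2. While some pivot lies outside $[N,N+4]$, choose one such $p_i$. Add 1 to $m_{ii}$ if $p_i<N$, and subtract 1 from $m_{ii}$ if $p_i>N+4$.
3. Compute a Cholesky factorization $M^{-1}=B^TB$, and let $v_i$ be the $i$th column of $B$, scaled to unit length. Draw a standard Gaussian vector $r$ and output $S=\{i: v_i\cdot r\ge0\}$.

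The scale $K$ is chosen so that

$$\sum_{i\ne j}|m_{ij}|=nN^3. \tag{1}$$

As in [11], we allow the algorithm to take square roots and draw normal variables. These occur only in Step 3, and we discuss finite precision in Section 3.

## 2 Analysis of the Algorithm

Let $W$ be the weight of the cut that is output. We prove the guarantee in the following form.

**Theorem 2.1** *Suppose that the weights are non-negative, $0<\epsilon\le\frac14$ and $N=\lceil2/\sqrt\epsilon\,\rceil$. Then Step 2 makes $O(n/\epsilon^2)$ iterations, the algorithm runs in time polynomial in the input size and $1/\epsilon$, and*

$$E[W]\ge\alpha(1-\epsilon)Z_P^*\ge(\alpha-\epsilon)Z^*_{MC}.$$

The theorem follows from three lemmas. The first two take the place of the semidefinite programming solver, and they hold for weights of either sign.

**Lemma 2.2** *The matrix $M$ is positive definite throughout, and Step 2 ends after at most $nN^3(N+3)$ iterations.*

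**Proof:** Let $c=N+2$. After Step 1,

$$x^TMx=c\|x\|^2+\sum_{i<j}|m_{ij}|(x_i\pm x_j)^2,$$

where each sign is that of $m_{ij}$. So initially all eigenvalues of $M$ are at least $c$.

Adding $s=\pm1$ to $m_{ii}$ leaves $M_i$ unchanged and adds $s\det M_i$ to $\det M$. The pivot $p=p_i$ therefore becomes $p'=p+s$, and $\det M$ is multiplied by $p'/p$. By the rule in Step 2,

$$\text{either } s=1 \text{ and } 0<p'<c-1,\qquad\text{or } s=-1\text{ and }p'>c+1. \tag{2}$$

If we list index $i$ last, only the last leading principal minor changes, and it stays positive. Hence $M$ stays positive definite.

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $M/c$, and define

$$\Phi=\operatorname{Tr}(M/c)-\ln\det(M/c)=\sum_k(\lambda_k-\ln\lambda_k).$$

Since $\ln x\le x-1$, we always have $\Phi\ge n$. Initially $\det(M/c)\ge1$, so $\Phi\le\operatorname{Tr}(M/c)=n+nN^3/c$ by (1). One iteration changes $\Phi$ by

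$$\frac sc+\ln\frac p{p'}\;\le\;\frac sc+\frac p{p'}-1\;=\;s\left(\frac1c-\frac1{p'}\right)\;\le\;-\frac1{c(c+1)},$$

where the last inequality is by (2). There are thus at most $nN^3(c+1)$ iterations. ■

**Lemma 2.3** *The vectors of Step 3 satisfy $Z(v)\ge Z_P^*-2W_{tot}/N^2$.*

**Proof:** Write $M^{-1}=(y_{ij})$. Column $i$ of $B$ has squared length $y_{ii}=1/p_i$, so

$$v_i\cdot v_j=y_{ij}\sqrt{p_ip_j}=y_{ij}\,\frac{p_i+p_j}2-y_{ij}\,\frac{(\sqrt{p_i}-\sqrt{p_j})^2}2. \tag{3}$$

All pivots lie in $[N,N+4]$. Hence $|\sqrt{p_i}-\sqrt{p_j}|\le2/\sqrt N$, and the first equality gives $|y_{ij}|\le1/N$. So the last term of (3) has absolute value at most $2/N^2$, and it vanishes when $i=j$.

Multiply (3) by $m_{ij}$ and sum over all $i$ and $j$. Using symmetry, the identity $\sum_jm_{ij}y_{ij}=(MM^{-1})_{ii}=1$, and (1), we get

$$\sum_{i,j}m_{ij}\,v_i\cdot v_j\le\sum_ip_i+\frac2{N^2}\,nN^3\le n(3N+4)\le4nN.$$

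Now let $u_1,\ldots,u_n$ be any unit vectors. Positive definiteness of $M$, applied to one coordinate of the $u_i$ at a time, gives $\sum_{i,j}m_{ij}\,u_i\cdot u_j\ge0$. When we subtract, the diagonal terms cancel, and

$$4K\bigl(Z(u)-Z(v)\bigr)=\sum_{i,j}m_{ij}(v_i\cdot v_j-u_i\cdot u_j)\le4nN.$$

The lemma follows because $nN/K=2W_{tot}/N^2$. ■

The third lemma is the rounding inequality of [11]. The probability in it was computed by Sheppard [20], and the planar argument is the standard one [10, 23].

**Lemma 2.4** *Let $u$ and $v$ be unit vectors and let $r$ be a standard Gaussian vector. Then $u\cdot r$ and $v\cdot r$ have opposite signs with probability at least $\alpha(1-u\cdot v)/2$.*

**Proof:** The cases $u=\pm v$ are immediate, since $\alpha\le 1$. Otherwise let $\theta$ be the angle between $u$ and $v$. The projection of $r$ on their plane has a uniformly distributed angle $\varphi$, measured from $u$ toward $v$. The two signs are those of $\cos\varphi$ and $\cos(\varphi-\theta)$, which differ on two arcs of length $\theta$. The probability is therefore $\theta/\pi$, and this is at least $\alpha(1-\cos\theta)/2$ by the definition of $\alpha$. ■

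**Proof of Theorem 2.1:** Summing Lemma 2.4 over the edges with their non-negative weights gives

$$E[W]\ge\alpha Z(v).$$

This holds for arbitrary unit vectors $v_i$. As the direction of $r$ is uniform on the sphere, it is exactly Theorem 2.3 of [11]. For the vectors of Step 3, Lemma 2.3 and $W_{tot}\le2Z_P^*$ give $Z(v)\ge(1-4/N^2)Z_P^*\ge(1-\epsilon)Z_P^*$.

Lemma 2.2 bounds the number of iterations. It also shows that every entry of $M$ has absolute value $O(nN^4)$ throughout. Each entry is an integer multiple of $1/(2W_{tot})$. So the pivots are computed exactly by Gaussian elimination, which finds the determinant and inverse of a rational matrix in polynomial time [8]. ■

It remains to estimate the constant. The following computation can be checked by hand.

**Lemma 2.5** $.87856<\alpha\le 8/9$.

**Proof:** The upper bound comes from $\theta=2\pi/3$. For the lower bound put $t=\tan(\theta/2)$. The function to be minimized becomes $\frac2\pi(1+t^{-2})\arctan t$, with derivative $\frac2\pi(t-2\arctan t)/t^3$. The function $t-2\arctan t$ is convex for $t\ge0$, vanishes at 0 with slope $-1$, and tends to infinity. It therefore changes sign once, at the minimizer $t^*$. Substituting $\arctan t^*=t^*/2$ gives $\alpha=(t^*+1/t^*)/\pi$.

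Let $t_0=2.3311$. Then $z=2t_0/(t_0^2-1)$ lies between 1 and $1.05146$. Since $\arctan x\le x$ for $x\ge0$,

$$2\arctan t_0=\pi-\arctan z=\frac{3\pi}4-\arctan\frac{z-1}{z+1}>2.35619-.02509=t_0.$$

Thus $t^*>t_0$. As $t+1/t$ increases for $t>1$, we obtain $\alpha>(2.3311+.42898)/3.141593>.87856$. ■

## 3 Generalizations

The proof of the MAX CUT theorem is complete. We now remove $\epsilon$, working with a problem that also includes MAX 2SAT. An instance has $k\ge1$ *terms*. Term $e$ has a positive integer weight $w_e$, two distinct indices $i(e)$ and $j(e)$, and a sign $\sigma_e$. The goal is to maximize

$$f(x)=\sum_e w_e\,\frac{1-\sigma_e\,x_{i(e)}x_{j(e)}}2$$

over $x\in\{-1,1\}^n$. A term is *satisfied* if it contributes $w_e$. Let $f^*$ be the maximum. Averaging over all $x$ gives $f^*\ge\frac12\sum_ew_e$. We extend $f$ to unit vectors by reading the products as inner products.

MAX CUT is the case in which every $\sigma_e=1$. For MAX 2SAT we use the encoding of [11]. Add a variable $x_0$, and call variable $i$ true when $x_i=x_0$. A clause consisting of variable $i$ has value $(1+x_0x_i)/2$, and the disjunction of variables $i$ and $j$ has value

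$$\tfrac14\bigl[(1+x_0x_i)+(1+x_0x_j)+(1-x_ix_j)\bigr].$$

Negating a literal changes the sign of its variable, and a tautology is the sum of two one-literal clauses. After doubling the weights, the objective has the form $f$.

**Theorem 3.1** *There is a randomized polynomial-time algorithm whose output $x$ satisfies $E[f(x)]\ge\bigl(\alpha+\frac1{18k}\bigr)f^*$. In particular, MAX CUT and MAX 2SAT with non-negative weights have $\alpha$-approximation algorithms.*

The proof uses the familiar device of guessing the heaviest piece of an optimal solution. We claim no novelty for a small gain over $\alpha$; see Feige, Karpinski and Langberg [9] for gains that depend on the maximum degree.

**Proof:** Let $N=\lceil\sqrt{72k}\,\rceil$. For each term $e$, do the following. Force $e$ to be satisfied by substituting $x_{j(e)}=-\sigma_ex_{i(e)}$. Up to an additive constant, $f$ becomes a function of the form $Z$ in the remaining variables. Its weights may have either sign, and $W_{tot}\le2f^*$. Compute vectors for these weights as in Section 1, or take any unit vectors if all the weights vanish. Put $v_{j(e)}=-\sigma_ev_{i(e)}$, and let each $x_i$ be the sign of $v_i\cdot r$. Finally, output the best of the $k$ assignments.

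Fix an optimal assignment and let $e$ be the heaviest term it satisfies, so that $w_e\ge f^*/k$. Consider the run for this $e$. The optimal assignment obeys the substitution, and the substitution has the same effect on $f$ for unit vectors as for signs. Lemma 2.3 therefore gives $f(v)\ge(1-4/N^2)f^*$.

Apply Lemma 2.4 to $v_{i(d)}$ and $\sigma_dv_{j(d)}$ for each term $d$. It shows that the expected contribution of $d$ to $f(x)$ is at least $\alpha$ times its contribution to $f(v)$. The term $e$ contributes $w_e$ to both, with probability 1. Since $1-\alpha\ge1/9$,

$$E[f(x)]\ge\alpha f(v)+(1-\alpha)w_e\ge\left(\alpha-\frac4{N^2}+\frac1{9k}\right)f^*\ge\left(\alpha+\frac1{18k}\right)f^*.$$

The best of the $k$ assignments is at least as good as this one. Each run makes $O(nk^2)$ iterations by Lemma 2.2, so the total time is polynomial. ■

The surplus $1/(18k)$ also pays for finite precision. Given $\eta>0$, truncate and discretize the coordinates of $r$ and approximate the square roots in Step 3. Using fair coins and time polynomial in the input size and $1/\eta$, this yields all the numbers $v_i\cdot r$ to within $\eta$, except with probability $\eta$. Each $v_i\cdot r$ is standard normal, so it lies in $[-\eta,\eta]$ with probability less than $\eta$. The assignment of a given run thus changes with probability at most $(n+1)\eta$, at an expected cost of at most $(n+1)\eta f^*$. With $\eta=1/(18k(n+1))$, the ratio is still at least $\alpha$.

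## 4 Concluding Remarks

In the language of semidefinite programming, $M/K$ is a feasible solution of the dual program in Section 3.2 of [11], and $\Phi$ is a multiple of the dual objective plus a logarithmic barrier, up to a constant. Lemma 2.3 bounds a duality gap using only weak duality. The algorithm thus still solves the relaxation approximately, and it does not settle the question in [11] of whether this can be avoided.

The time our loop needs to approximate $Z_P^*$ is bounded by a polynomial in $1/\epsilon$, whereas the solvers cited in [11] are polynomial in $\log(1/\epsilon)$. Theorem 3.1 shows that the approximation guarantee for MAX CUT and MAX 2SAT loses nothing by this. The difference does matter if one wants $Z_P^*$ itself to high accuracy. We have also not treated the results of [11] on MAX SAT and MAX DICUT.

Each iteration changes $M$ by a matrix of rank one, so $M^{-1}$ can be updated in $O(n^2)$ arithmetic operations, as in [4, 7]. The algorithm of Theorem 2.1 then uses $O(n^3/\epsilon^2)$ operations in all. It would be interesting to find an equally short analysis with logarithmic dependence on $1/\epsilon$.

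## References

[1] F. Alizadeh. Interior point methods in semidefinite programming with applications to combinatorial optimization. *SIAM Journal on Optimization*, 5:13–51, 1995.

[2] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM*, 63(2), Article 12, 2016.

[3] A. S. Bandeira, A. Singer, and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

[4] C. Buchheim, M. Montenegro, and A. Wiegele. A coordinate ascent method for solving semidefinite relaxations of non-convex quadratic integer programs. arXiv:1603.02566, 2016.

[5] Y. Cai and M. Lindsey. Non-Euclidean dual gradient ascent for entropically regularized linear and semidefinite programming. arXiv:2506.09711, 2025.

[6] E. de Klerk and F. Vallentin. On the Turing model complexity of interior point methods for semidefinite programming. *SIAM Journal on Optimization*, 26:1944–1961, 2016.

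[7] H. Dong. Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. *SIAM Journal on Optimization*, 26:1962–1985, 2016.

[8] J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.

[9] U. Feige, M. Karpinski, and M. Langberg. Improved approximation of Max-Cut on graphs of bounded degree. *Journal of Algorithms*, 43:201–219, 2002.

[10] B. Gärtner and J. Matoušek. *Approximation Algorithms and Semidefinite Programming*. Springer, 2012.

[11] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21:307–320, 1996.

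[14] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37:319–357, 2007.

[15] P. Klein and H.-I. Lu. Efficient approximation algorithms for semidefinite programs arising from MAX CUT and COLORING. In *Proceedings of the 28th ACM Symposium on Theory of Computing*, pages 338–347, 1996.

[16] Y. T. Lee and S. Padmanabhan. An $\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. arXiv:1903.01859, 2019.

[17] N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20:545–568, 2000.

[18] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In *Proceedings of the Conference on Learning Theory*, 2017.

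[19] OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, September 2026.

[20] W. F. Sheppard. On the application of the theory of error to cases of normal distribution and normal correlation. *Philosophical Transactions of the Royal Society A*, 192:101–167, 1899.

[21] N. Shinde, V. Narayanan, and J. Saunderson. Memory-efficient structured convex optimization via extreme point sampling. arXiv:2006.10945, 2020.

[22] T. P. Speed and H. T. Kiiveri. Gaussian Markov distributions over finite graphs. *Annals of Statistics*, 14:138–150, 1986.

[23] D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.
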